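# Linear Synthetic Control with Surrogates Is Rate-Optimal for Lipschitz Outcomes under Stochastic Trends with Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trending series leave their pre-intervention range, so a synthetic control for them usually extrapolates an assumed functional form. We show that surrogates of the causal effect make this unnecessary. Let the untreated outcome and the effect be unknown Lipschitz functions of two sets of latent factors of any fixed dimension. Each set is a random walk with drift, whose i.i.d. steps have a density bounded below on some ball, plus a weakly dependent cycle. Donors and surrogates measure the factors linearly with error, valid proxies are available, and the effect at onset is bounded in probability. We prove that a *linear* instrumental variable estimator in first differences, using only the $n$ post-intervention periods, recovers the whole effect path with error $O_p(\sqrt n)$. The effect can be of order $n$, so its growth rate is estimated at the parametric rate. This rate is optimal already for Gaussian factors. Without surrogates, or with purely deterministic trends, an error of order $n$ can be unavoidable. Under additional smoothness we obtain normal confidence intervals. We also treat trend breaks, driftless surrogates and contaminated surrogates.

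## 1 Introduction

The synthetic control method of Abadie and Gardeazabal (2003) and Abadie et al. (2010) learns how a target unit relates to untreated donors before an intervention and carries that relation forward. Its typical outcomes, such as output and prices, trend. Over a long horizon the relation is therefore evaluated far from where it was learned, and a good pre-intervention fit says little about its validity there.

Liu, Tchetgen Tchetgen and Varjão (2023), henceforth LTV, approach long horizons through *surrogates*: series driven by the same latent factors as the causal effect. Building on the proximal framework of Shi et al. (2021), they show that post-intervention data alone can then suffice. Their estimation theory assumes linear models and stationary data. For nonlinear models they give moment conditions but no rate. This leaves open whether surrogates can deliver long-run effects when the data trend and the functional form is unknown.

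We show that they can. We keep the linear measurement equations of LTV, let the untreated outcome and the effect be arbitrary Lipschitz functions of the factors, and let the factors have unit roots, drifts and stationary cycles. Given valid proxies, i.i.d. permanent shocks satisfying a density condition, and a bounded effect at onset, the post-intervention estimator of LTV needs only to be run in first differences with an intercept. It then estimates the growth of the effect at rate $n^{-1/2}$, uniformly over the Lipschitz class and in any fixed dimension. It requires no tuning parameter, overlap between the two periods, bridge function, completeness condition, or cointegration between target and donors.

This does not follow from a Taylor expansion. The functions may bend on the scale of a single shock, so the linear model can be wrong by a constant in every period. We prove that the stochastic trend makes these $n$ errors cancel to order $\sqrt n$. Lower bounds in simple submodels show that this order is optimal, and that neither the surrogates nor the stochastic trend can be dropped.

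Drift matters too. Without it the effect is at most of order $\sqrt n$. We then estimate the terminal effect with error $\sqrt n/\log n$, and show that in a Gaussian model with at least seven effect factors no estimator improves on $\sqrt n/(\log n)^{3/2}$. Relative to the scale of the effect, the worst case is thus inconsistency under a deterministic trend, a logarithmic rate under a pure random walk, and the parametric rate under their sum.

Earlier counterfactual methods for nonstationary data use linear combinations of donors (Bai et al., 2014; Masini and Medeiros, 2022; Shi, Xi and Xie, 2025; Liu and Xu, 2026). The nonparametric weighting formula of Qiu et al. (2024) requires overlap of the latent factors, and they list inference under trends as open. Nonparametric cointegration estimates the regression function itself and relies on recurrence (Karlsen et al., 2007; Wang and Phillips, 2009), which fails under drift. Linear regression is known to estimate a weighted average of derivatives (Yitzhaki, 1996; Kolesár and Plagborg-Møller, 2025). Our result says that here the weights are the right ones for the realized cumulative effect. Accumulating local slopes is the idea of the Divisia index (Hulten, 1973), and Zhang et al. (2024) use it to dispense with positivity for smooth models and i.i.d. data.

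Section 2 gives the model, Section 3 the main results and Section 4 three extensions. Section 5 concludes. Longer proofs are in the appendices.

## 2 Setup and Notation

Label the post-intervention periods $t=0,\dots,n$. The observed outcome is $Y_t=Y_t(1)$ for $t\ge0$ and $Y_t=Y_t(0)$ for $t<0$. We also observe donors $W_t$, surrogates $X_t$ and proxies $Z_t$. With latent factors $\lambda_t\in\mathbb R^F$ and $\rho_t\in\mathbb R^K$, the model is

$$
\begin{aligned}
Y_t(0)&=h(t,\lambda_t)+\epsilon_{Y,t}, & W_t&=\lambda_t+\epsilon_{W,t},\\
Y_t(1)-Y_t(0)&=g(\rho_t)+\delta_t, & X_t&=\rho_t+\epsilon_{X,t}.
\end{aligned}\tag{1}
$$

The identity loadings are a normalization when one uses $F$ donors and $K$ surrogates with nonsingular loadings. Other donors and surrogates can serve as proxies.

The pair $(h,g)$ belongs to $\mathcal H_L$, the class of pairs of $L$-Lipschitz functions with $g(0)=0$. The constant $L$ need not be known. Our targets are the effect path and the average treatment effect on the treated (ATT),

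$$\tau_t=g(\rho_t),\qquad \tau=\frac1n\sum_{t=1}^n\tau_t .$$

Let $(e_t)_{t\in\mathbb Z}$ be i.i.d. shocks. A stationary series $v_t=\mathsf v(e_t,e_{t-1},\dots)$ is *weakly dependent* if it has eight moments and changes by $O(m^{-2})$ in $L^8$ when all $e_s$ with $s\le t-m$ are replaced by independent copies. Write $\Delta$ for first differences, $D_t=(W_t',X_t')'$ and $\varepsilon_t=\epsilon_{Y,t}+\delta_t$.

**Assumption 2.1 (Stochastic trends).** For each $f\in\{\lambda,\rho\}$ and $t\ge1$,
$$\Delta f_t=\mu_f+\eta_{f,t}+\Delta c_{f,t}.$$
The cycle $c_{f,t}$ is weakly dependent. The permanent shock $\eta_{f,t}$ is a fixed function of $e_t$ with mean zero and eight moments, and its law dominates a positive multiple of Lebesgue measure on some ball. The initial value $f_0$ is an integrable function of $(e_s)_{s\le0}$.

**Assumption 2.2 (Valid and relevant proxies).** The series $z_t=\Delta Z_t-E\Delta Z_t$, $\Delta\varepsilon_t$, $\Delta\epsilon_{W,t}$ and $\epsilon_{X,t}$ are weakly dependent with mean zero, and $E\Delta Z_t$ is constant. The vector $z_t$ is uncorrelated with $\Delta\varepsilon_t$, $\Delta\epsilon_{W,t}$ and $\Delta\epsilon_{X,t}$. The matrix $M=E[z_t\Delta D_t']$ has full column rank.

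**Remark 2.1.** By the decomposition of Beveridge and Nelson (1981), Assumption 2.1 covers stationary vector ARMA differences whose i.i.d. innovations have a continuous density and eight moments, provided each block has nonsingular long-run variance. The two blocks may be correlated and may even share their permanent shocks. The target may have its own unit root, through $\epsilon_{Y,t}$, and its own Lipschitz time trend, through $h$. The condition $g(0)=0$ and the integrability of $\rho_0$ make the effect at onset $O_p(1)$. This anchors the level of the effect in place of pre-intervention data. ∎

The law of the factors, errors and proxies is held fixed. "Uniformly" means uniformly over $\mathcal H_L$, so $h$ and $g$ may change with $n$.

## 3 Identification and Estimation

Let $A$ consist of the last $K$ rows of $(M'M)^{-1}M'$, and put $w_t=\mu_\rho'Az_t$. Assumption 2.2 gives

$$E[w_t]=0,\qquad E[w_t\Delta\lambda_t]=0,\qquad E[(w_t-1)\Delta\rho_t]=0.\tag{2}$$

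For linear $h$ and $g$, these equations imply $E[w_t\Delta Y_t]=E[\Delta\tau_t]$. We use the same weights when $h$ and $g$ are nonlinear.

Let $\hat z_t$ be $\Delta Z_t$ minus its sample mean, and compute $\hat A$ from $\hat M=n^{-1}\sum_t\hat z_t\Delta D_t'$. With $\hat\mu=(X_n-X_0)/n$, define

$$\hat w_t=\hat\mu'\hat A\hat z_t,\qquad \hat\tau_k=\sum_{t=1}^k\hat w_t\Delta Y_t,\qquad \hat\tau=\frac1n\sum_{k=1}^n\hat\tau_k .$$

For a set $I$ of periods, let $\hat\gamma_I=\hat A\,|I|^{-1}\sum_{t\in I}\hat z_t\Delta Y_t$. Then $\hat\gamma=\hat\gamma_{\{1,\dots,n\}}$ is the surrogate coefficient in the instrumental variable regression of $\Delta Y_t$ on $(1,\Delta D_t)$, and $\hat\tau_n=\hat\gamma'(X_n-X_0)$.

**Theorem 3.1 (Uniform rate).** *Under Assumptions 2.1–2.2, uniformly over $\mathcal H_L$,*
$$\max_{1\le k\le n}|\hat\tau_k-\tau_k|=O_p(\sqrt n).$$
*In particular, $\tau_n/n$ and $\tau/n$ are estimated with error $O_p(n^{-1/2})$.*

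For an outcome in logarithms, $\tau_n/n$ is the effect on the average growth rate. Since $g$ is Lipschitz, $\tau-E\tau=O_p(\sqrt n)$, so the rate also holds for the expected ATT studied by LTV.

**Remark 3.1.** Suppose instead that $\rho_t$ is weakly dependent and $g(\rho)=\gamma'\rho$, as in the effect model of LTV, and keep the other assumptions. Then the ATT itself is estimated at the parametric rate: $\hat\gamma'n^{-1}\sum_tX_t-\tau=O_p(n^{-1/2})$, uniformly over $L$-Lipschitz $h$. See Appendix A. ∎

Next we give lower bounds. Say that error $r_n$ is *unavoidable* in a family of models if, for some $c>0$ and all large $n$, every estimator misses the target by at least $cr_n$ with probability at least $1/3$ under some member of the family.

We prove them in a *favorable design*. There $W_t=\lambda_t$, $X_t=\rho_t$, $Z_t=D_t$ and $\delta_t=0$, and the $\epsilon_{Y,t}$ are i.i.d. standard normal and independent of the factors. The estimator also sees the infinite pre-intervention history of $(Y_t,W_t)$.

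**Theorem 3.2 (Lower bounds).** *In the favorable design, the following hold for the target $\tau$ over $\mathcal H_L$, even when $h$ does not depend on $t$.*

*(a) Let $(\lambda_t,\rho_t)_{t\in\mathbb Z}$ be a Gaussian random walk, zero at $t=0$, with known nonsingular covariance and known drifts $\mu_\lambda\ne0$ and $\mu_\rho\neq0$. Error $\sqrt n$ is unavoidable.*

*(b) If the parameters of that walk are unknown and only $(Y_t,W_t)_{t\le n}$ is observed, error $n$ is unavoidable.*

*(c) Let $\lambda_t=t+c_{\lambda,t}$ and $\rho_t=t+c_{\rho,t}$ be scalar, with all cycle terms independent and uniform on $[-1/4,1/4]$. Every assumption holds except the density condition on the permanent shocks, and error $n$ is unavoidable.*

For normal inference we need more regularity. Split $\{1,\dots,n\}$ into $N=\lceil n^{1/3}\rceil$ consecutive windows $I_1,\dots,I_N$ whose lengths differ by at most one.

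**Assumption 3.1 (Local linearity on most windows).** There are numbers $\ell_j\le L$, with $N^{-1}\sum_j\ell_j=O(n^{-a})$ for some $a>0$, such that the following holds. Within distance $n^{2/3}$ of the segments traced during $I_j$ by $(t,t\mu_\lambda)$ and $t\mu_\rho$, respectively, $h$ and $g$ differ from linear functions by $\ell_j$-Lipschitz functions.

This allows departures from linearity of order $n$. Examples are $h=n\mathsf h(t/n,\lambda/n)$ and $g=n\mathsf g(\rho/n)$, where the gradients of $\mathsf h$ and $\mathsf g$ are Hölder continuous of any positive order, apart from jumps at finitely many hyperplanes that the mean path crosses transversally.

Let $\omega_t=(n-t+1)/n$. Run the regression above with $\omega_t\Delta Y_t$ as the outcome, and call its surrogate coefficient $\hat\gamma_\omega$ and its residuals $\hat u_t$. For $t\in I_j$, put
$$\hat\psi_t=\hat w_t\hat u_t+(\hat\gamma_\omega-\omega_t\hat\gamma_{I_j})'\Delta X_t .$$
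Sum the $\hat\psi_t$ within consecutive batches of $\lceil\log^2n\rceil$ periods, and let $\hat s^2$ be the sum of the squared batch totals.

**Theorem 3.3 (Inference).** *Under Assumptions 2.1–2.2 and 3.1, $\hat s=O_p(\sqrt n)$. If the variance is nondegenerate, in the sense that $n/\hat s^2=O_p(1)$, then $(\hat\tau-\tau)/\hat s\xrightarrow{d}N(0,1)$.*

## 4 Extensions

### 4.1 Unknown Trend Breaks

Growth rates change over long horizons. Let $\mu_\lambda$, $\mu_\rho$ and $E\Delta Z_t$ now be uniformly bounded nonrandom sequences with total variation at most $V_n$ over the sample. We use second differences as instruments and a lagged surrogate increment as the drift estimate. Compute $\tilde A$ like $\hat A$, with $\Delta^2Z_t$ in place of $\hat z_t$. For $l=\lceil n^{1/4}\rceil$, set
$$\tilde\tau_k=\sum_{l<t\le k}\Delta X_{t-l}'\,\tilde A\,\Delta^2Z_t\,\Delta Y_t .$$

**Theorem 4.1.** *Let Assumptions 2.1–2.2 hold with these time-varying drifts, and with $\Delta z_t$ replacing $z_t$ in the orthogonality and rank conditions. If $V_n=O(n^{1/4})$, then $\max_k|\tilde\tau_k-\tau_k|=O_p(\sqrt n)$ uniformly.*

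Thus $n^{1/4}$ trend breaks can go undetected without affecting the rate.

### 4.2 Surrogates without Drift

If $\mu_\rho=0$, then $\tau_n=O_p(\sqrt n)$ and Theorem 3.1 is uninformative. We instead chain local regressions and average over time scales. For $0\le j\le J=\lceil(\log_2n)/16\rceil$, let $\mathcal I_j$ partition $(0,n]$ at the points $\lfloor in2^{-j}\rfloor$. Define
$$\check\tau_n=\frac1{J+1}\sum_{j=0}^J\ \sum_{I=(a,b]\in\mathcal I_j}\hat\gamma_I'(X_b-X_a).$$

**Theorem 4.2.** *(a) Under Assumptions 2.1–2.2 with $\mu_\rho=0$, we have $\check\tau_n-\tau_n=O_p(\sqrt n/\log n)$ uniformly.*

*(b) In the favorable design, let $\lambda_t$ and $\rho_t$ be independent standard Gaussian random walks, zero at $t=0$, and let $K\ge7$. Error $\sqrt n/(\log n)^{3/2}$ is unavoidable for $\tau_n$ over $\mathcal H_L$.*

### 4.3 Contaminated Surrogates

Following LTV, let the surrogates also load on the donor factors, so that $X_t=\Psi'\lambda_t+\rho_t+\epsilon_{X,t}$.

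**Theorem 4.3.** *Let Assumptions 2.1–2.2 hold, and let $\hat\Psi-\Psi=O_p(n^{-1/2})$ uniformly. The conclusion of Theorem 3.1 holds with $\hat\mu=\{X_n-X_0-\hat\Psi'(W_n-W_0)\}/n$.*

*Proof.* The identity $AM=(0,I_K)$ gives $AE[z_t\Delta\lambda_t']=0$, and hence $AE[z_t\Delta\rho_t']=I_K$. So (2) holds. Also $\hat\mu-\mu_\rho=O_p(n^{-1/2})$, and the argument of Appendix A applies unchanged. ∎

If a cointegrating regression on $T_0$ pre-intervention periods estimates $\Psi$ at the usual rate $1/T_0$, then $T_0$ of order $\sqrt n$ is enough.

## 5 Conclusion

Stochastic trends force a synthetic control to extrapolate, but they also average out nonlinearity. Under our assumptions, surrogates let a linear estimator exploit this and attain the optimal rate over all Lipschitz outcome models.

Several questions remain. Our confidence intervals need Assumption 3.1 and are not shown to be valid over all of $\mathcal H_L$. The permanent shocks must be i.i.d. Without drift, our bounds differ by a factor $\sqrt{\log n}$, and the lower bound covers only $K\ge7$. We have not studied finite-sample performance.

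## References

Abadie, A., Diamond, A. and Hainmueller, J. (2010). Synthetic control methods for comparative case studies. *JASA* 105.

Abadie, A. and Gardeazabal, J. (2003). The economic costs of conflict. *American Economic Review* 93.

Bai, C., Li, Q. and Ouyang, M. (2014). Property taxes and home prices: a tale of two cities. *Journal of Econometrics*.

Beveridge, S. and Nelson, C. (1981). A new approach to decomposition of economic time series into permanent and transitory components. *Journal of Monetary Economics* 7.

Einmahl, U. (1989). Extensions of results of Komlós, Major, and Tusnády to the multivariate case. *Journal of Multivariate Analysis* 28.

Hall, P. and Heyde, C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hulten, C. (1973). Divisia index numbers. *Econometrica* 41.

Karlsen, H., Myklebust, T. and Tjøstheim, D. (2007). Nonparametric estimation in a nonlinear cointegration type model. *Annals of Statistics* 35.

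Kolesár, M. and Plagborg-Møller, M. (2025). Dynamic causal effects in a nonlinear world: the good, the bad, and the ugly. *JBES*.

Liu, J., Tchetgen Tchetgen, E. and Varjão, C. (2023). Proximal causal inference for synthetic control with surrogates. arXiv:2308.09527.

Liu, Z. and Xu, Y. (2026). The harmonic synthetic control method. arXiv:2605.20359.

Lyons, T. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158.

Masini, R. and Medeiros, M. (2022). Counterfactual analysis and inference with nonstationary data. *JBES* 40.

Qiu, H., Shi, X., Miao, W., Dobriban, E. and Tchetgen Tchetgen, E. (2024). Doubly robust proximal synthetic controls. arXiv:2210.02014.

Shi, X., et al. (2021). Theory for identification and inference with synthetic controls: a proximal causal inference framework. arXiv:2108.13935.

Shi, Z., Xi, J. and Xie, H. (2025). A synthetic business cycle approach to counterfactual analysis with nonstationary macroeconomic data. arXiv:2505.22388.

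Wang, Q. and Phillips, P. (2009). Structural nonparametric cointegrating regression. *Econometrica* 77.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *PNAS* 102.

Yitzhaki, S. (1996). On using linear regressions in welfare economics. *JBES* 14.

Zhang, Y., Chen, Y.-C. and Giessing, A. (2024). Nonparametric inference on dose-response curves under positivity violations via integrated derivative effects. arXiv:2405.09003.

## Appendix A. Proof of Theorem 3.1

The argument adapts the forward–backward martingale idea of Lyons and Zheng (1988) and uses the couplings of Wu (2005). That a random walk asymptotically decouples from stationary variables is familiar from Karlsen et al. (2007) and Wang and Phillips (2009). We need a uniform quantitative version that does not use recurrence.

Let $\mathcal F_t=\sigma(e_s:s\le t)$. For $s\ge1$, a superscript $[s]$ means that $e_s$ is replaced by an independent copy. The superscript $[0]$ replaces all $e_s$ with $s\le0$. Products of at most four weakly dependent series have autocovariances $O(m^{-2})$, so their centered sums over $k$ periods, with bounded nonrandom coefficients, have variance $O(k)$. For random variables $a_t$ and constants $L_t\ge0$, write
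$$\mathcal N(a_t)=E\max_{k\le n}\Big|\sum_{t=1}^ka_t\Big|,\qquad \bar L=\Big(\frac1n\sum_{t=1}^nL_t^3\Big)^{1/3}.$$

Fix $f\in\{\lambda,\rho\}$, drop its subscript, and allow a bounded nonrandom time-varying drift. Put $S_t=\sum_{s=1}^t\eta_s$ and $B_t=f_t-c_t$. Then $B_t-B_0-S_t$ is nonrandom. The constants in the next three lemmas do not depend on $B_0$, so the lemmas apply to any stretch of periods.

Choose a probability density $q$ such that $\sqrt q$ is smooth and compactly supported in the ball of Assumption 2.1. The law of $\eta_t$ is a mixture with some weight $p>0$ on $q$. We claim that
$$d_{TV}(S_k+y,S_k)\le C(1+|y|)/\sqrt{k+1}.\tag{A.1}$$
Given that $R\ge1$ of the $k$ steps come from $q$, shift each of them by $y/R$. Squared Hellinger distance is subadditive over products, so the conditional total variation distance is at most $C|y|/\sqrt R$. Since $R$ is binomial, $E(R+1)^{-1}\le\{p(k+1)\}^{-1}$, which gives (A.1).

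**Lemma A.1 (Decoupling).** *Let $\Phi_t(x)$ be $\mathcal F_t$-measurable and continuous in $x$, with $\sup_x|\Phi_t(x)|\in L^2$. Put $\phi_t(x)=E\Phi_t(x)$. If*
$$\big\|\sup_x|\Phi_t(x)-\Phi_t^{[s]}(x)|\big\|_2\le L_t\vartheta_{t-s}\qquad(0\le s\le t),$$
*then $\mathcal N(\Phi_t(B_t)-\phi_t(B_t))\le C\sqrt n\,\bar L\sum_m\vartheta_m$.*

*Proof.* For $1\le s\le t$, let
$$P_{t,s}(x)=E[\Phi_t(x)\mid e_s,\dots,e_t]-E[\Phi_t(x)\mid e_{s+1},\dots,e_t],$$
and let $P_{t,0}=\Phi_t-E[\Phi_t\mid e_1,\dots,e_t]$. Then $\Phi_t-\phi_t=\sum_{s=0}^tP_{t,s}$. By Jensen's inequality, $\bar P_{t,s}=\sup_x|P_{t,s}(x)|$ has $L^2$ norm at most $L_t\vartheta_{t-s}$. The terms with $s=0$ contribute at most $\max_tL_t\sum_m\vartheta_m\le n^{1/3}\bar L\sum_m\vartheta_m$.

Fix the lag $m=t-s$ and let $s\ge1$. The $\sigma$-fields $\mathcal G_s=\sigma(\mathcal F_0,S_s,e_{s+1},e_{s+2},\dots)$ decrease in $s$, and $P_{t,s}(B_t)$ is $\mathcal G_{s-1}$-measurable. With $\Gamma_s=E[P_{t,s}(B_t)\mid\mathcal G_s]$, the variables $P_{t,s}(B_t)-\Gamma_s$ are reverse martingale differences. By Doob's inequality they contribute at most $4\vartheta_m(\sum_tL_t^2)^{1/2}\le4\vartheta_m\sqrt n\bar L$.

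Next, $E|\Gamma_s|=E[\operatorname{sign}(\Gamma_s)P_{t,s}(B_t)]$. Both $\Gamma_s$ and $B_t$ are functions of the variables generating $\mathcal G_s$. Replace $S_s$ by $S_{s-1}$ in both. Neither then depends on $e_s$, and the expectation becomes zero because $P_{t,s}(x)$ integrates to zero over $e_s$.

To bound the cost of this replacement, condition on all shocks except $e_1,\dots,e_{s-1}$ and apply (A.1) with $y=\eta_s$. This gives
$$E|\Gamma_s|\le Cs^{-1/2}E[\bar P_{t,s}(1+|\eta_s|)]\le CL_{s+m}\vartheta_ms^{-1/2}.$$
By Hölder's inequality, $\sum_sL_{s+m}s^{-1/2}\le C\sqrt n\bar L$. Summing over $m$ completes the proof. ∎

**Lemma A.2 (Divergences cancel).** *Let $U_t$ be nonrandom $C^1$ vector fields with $|U_t|+|\operatorname{div}U_t|\le L_t$. Then $\mathcal N(\operatorname{div}U_t(B_t))\le C\sqrt n\bar L$.*

*Proof.* The measures $q(y)dy$ and $\nabla q(y)dy$ have bounded densities $\pi_0$ and $\pi_1$ with respect to the law of $\eta_t$. Set
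$$\Phi_t(x)=\pi_0(\eta_t)\operatorname{div}U_t(x)+\pi_1(\eta_t)'U_t(x).$$
Since $\int q=1$ and $\int\nabla q=0$, we have $\phi_t=\operatorname{div}U_t$. On the other hand, $x=B_t-\eta_t$ is $\mathcal F_{t-1}$-measurable, so
$$E[\Phi_t(B_t)\mid\mathcal F_{t-1}]=\int\operatorname{div}_y\{q(y)U_t(x+y)\}\,dy=0.$$
Doob's inequality gives $\mathcal N(\Phi_t(B_t))\le C\sqrt n\bar L$. Now apply Lemma A.1, with $\vartheta_m=0$ for $m\geq1$. ∎

**Lemma A.3 (Linear balance suffices).** *Let $v_t$ be $\mathcal F_t$-measurable, with $\|v_t\|_4\le C_0$, $\|v_t-v_t^{[s]}\|_4\le\vartheta_{t-s}$ for $0\le s\le t$, and $\sum_m\vartheta_m\le C_0$. Let $H_t$ be nonrandom and $L_t$-Lipschitz. Put*
$$Q_t=v_t\{H_t(t,f_t)-H_t(t-1,f_{t-1})\},\qquad \dot H_t(x)=H_t(t,x)-H_t(t-1,x).$$
*If each $H_t$ is smooth, then*
$$\mathcal N\big(Q_t-E[v_t\Delta f_t]'\nabla_xH_t(t,B_t)-E[v_t]\dot H_t(B_t)\big)\le C\sqrt n\bar L.\tag{A.2}$$
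*Without smoothness,*
$$\mathcal N(Q_t)\le C\sqrt n\bar L+\sum_tL_t\big(|E[v_t\Delta f_t]|+|Ev_t|\big).\tag{A.3}$$
*The term $|Ev_t|$ can be omitted if $H_t$ does not depend on its time argument.*

*Proof.* Mollification preserves Lipschitz constants, so (A.3) follows from (A.2). Write $H=H_t(t,\cdot)$, $\xi=\Delta f_t$ and $b=c_t-\xi$. Then $Q_t=\Phi_t(B_t)$, where
$$\Phi_t(x)=v_t\{H(x+b+\xi)-H(x+b)+\dot H_t(x+b)\}.$$
We have $|\Phi_t|\le L_t|v_t|(1+|\xi|)$ and
$$|\Phi_t-\Phi_t^{[s]}|\le L_t\Big\{|v_t-v_t^{[s]}|(1+|\xi|)+|v_t^{[s]}|\big(2|c_t-c_t^{[s]}|+|\xi-\xi^{[s]}|\big)\Big\}.$$
By Hölder's inequality, Lemma A.1 lets us replace $Q_t$ by $\phi_t(B_t)$ at cost $C\sqrt n\bar L$.

Now define
$$U_t(x)=E\Big[v_t\int_0^1\Big(\xi\{H(x+b+r\xi)-H(x)\}+b\,\dot H_t(x+rb)\Big)dr\Big].$$
Differentiating under the expectation and integrating in $r$ gives
$$\operatorname{div}U_t(x)=\phi_t(x)-E[v_t\xi]'\nabla H(x)-E[v_t]\dot H_t(x).$$
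Since $H$ is $L_t$-Lipschitz and $|\dot H_t|\le L_t$, both $U_t$ and its divergence are bounded by $CL_t$. Lemma A.2 yields (A.2). ∎

*Proof of Theorem 3.1.* With $h_t=h(t,\lambda_t)$,
$$\sum_{t\le k}w_t\Delta Y_t-(\tau_k-\tau_0)=\sum_{t\le k}w_t\Delta h_t+\sum_{t\le k}(w_t-1)\Delta g(\rho_t)+\sum_{t\le k}w_t\Delta\varepsilon_t.\tag{A.4}$$
By (2) and (A.3), the first two sums have expected maximum $O(\sqrt n)$. So does the third, by Lemma A.1 with $\Phi_t$ constant in $x$. Also $|\tau_0|\le L|\rho_0|$.

The difference $\hat w_t-w_t$ is a linear combination of $(1,z_t')$ with $O_p(n^{-1/2})$ coefficients that do not depend on $t$, $h$ or $g$. Moreover,
$$|\Delta Y_t|\le L(1+|\Delta\lambda_t|+|\Delta\rho_t|)+|\Delta\varepsilon_t|.$$
Hence $\sum_t|\hat w_t-w_t||\Delta Y_t|=O_p(\sqrt n)$ uniformly. ∎

For Remark 3.1, note that $\hat\gamma-\gamma=\hat An^{-1}\sum_t\hat z_t(\Delta h_t+\Delta\varepsilon_t-\gamma'\Delta\epsilon_{X,t})$. Each coordinate $v_t$ of $Az_t$ has $Ev_t=0$ and $E[v_t\Delta\lambda_t]=0$. The same argument therefore gives $\hat\gamma-\gamma=O_p(n^{-1/2})$, and the claim follows because $n^{-1}\sum_t\epsilon_{X,t}=O_p(n^{-1/2})$.

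## Appendix B. Proof of Theorem 3.2

Let $\Xi$ denote the entire factor paths. We place a prior on $\mathcal H_L$ through independent coefficients with density $L^{-1}\cos^2(\pi x/2L)$ on $[-L,L]$. Let $\zeta$ collect these coefficients and the errors $\epsilon_{Y,t}$, all independent of $\Xi$. In each construction the data and the target are defined for all real values of the coordinates of $\zeta$.

**Lemma B.1.** *Suppose that $a=a(\Xi)$ has finitely many nonzero coordinates. Suppose also that, for every $\theta$, replacing $\zeta$ by $\zeta+\theta a$ leaves the data unchanged and adds $\theta b(\Xi)$ to the target. If $|a|=O_p(s_n)$ and $P(b\ge c_0n)\to1$ for some $c_0>0$, then error $n/s_n$ is unavoidable.*

*Proof.* Both coordinate densities have square roots with square-integrable derivatives. By Hellinger subadditivity, the laws of $\zeta$ and $\zeta+\theta a$ given $\Xi$ are within $\min(1,C\theta|a|)$ in total variation. For $\theta=c/s_n$ with $c$ small, this has mean at most $1/6$.

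When $b\ge c_0n$, an estimator cannot have error below $c_0\theta n/2$ at both $\zeta$ and $\zeta+\theta a$. Its prior probability of so small an error is therefore at most $\{1+1/6+o(1)\}/2<2/3$. ∎

*(a)* Let $p_t=\mu_\lambda'\lambda_t/|\mu_\lambda|$, $r_t=\mathbf 1\{t\ge0\}\mu_\rho'\rho_t/|\mu_\rho|$ and $R(x)=\min(x_+,1)$. Take
$$g(\rho)=\zeta_*\mu_\rho'\rho/|\mu_\rho|,\qquad h(\lambda)=\sum_{j\ge0}\zeta_jR(\mu_\lambda'\lambda/|\mu_\lambda|-j).$$
Let $\sigma_j=\min\{t\ge0:p_t\ge j\}$, $a_j=r_{\sigma_{j+1}}-r_{\sigma_j}$ and $j_n=\lfloor\max_{0\le t\le n}p_t\rfloor=O_p(n)$. Put $H(x)=\sum_{j\le j_n}a_jR(x-j)$, so that $H(j)=r_{\sigma_j}$ for $0\le j\le j_n$.

Shift $\zeta_*$ by $1$, $\zeta_j$ by $-a_j$ for $j\le j_n$, and $\epsilon_{Y,t}$ by $H(p_t)-r_t$ for $t\le n$. The data are unchanged. The target moves by $b=n^{-1}\sum_{t=1}^nr_t$, and $b/n\to|\mu_\rho|/2$.

To bound the shift, let $\Lambda_j$ be the least $i$ such that $p_t\ge p_{\sigma_j}+1$ for all $t\ge\sigma_j+i$, and let $V_j=\sum_{i=1}^{\Lambda_j}|\Delta r_{\sigma_j+i}|$. By the strong Markov property, the law of $(\Lambda_j,V_j)$ does not depend on $j$. It has all moments, because $p_t$ is a Gaussian walk with positive drift. Also $|a_j|\le V_j$.

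Every $t\in[0,n]$ with $\lfloor(p_t)_+\rfloor=j$ lies in $[\sigma_j,\sigma_j+\Lambda_j)$ and satisfies $|H(p_t)-r_t|\le2V_j$. Only finitely many $t<0$ have $p_t>0$, and their contribution is bounded by a finite random variable that does not depend on $n$. The squared norm of the shift is thus at most
$$O_p(1)+\sum_{j\le j_n}(1+4\Lambda_j)V_j^2=O_p(n).$$
Lemma B.1 applies with $s_n=\sqrt n$.

*(b)* Keep this notation, and let $g(\rho)=\theta\mu_\rho'\rho/|\mu_\rho|$ with $0<\theta\le L$. In one model take $h(\lambda_t)=\theta(p_t)_+$. In another take $h=0$ and replace $\rho_t$ by $\rho_t+p_t\mu_\rho/|\mu_\rho|$, which gives a walk of the same kind.

Given $\Xi$, the two means of $Y_t$ differ by $\theta|p_t|$ at the finitely many $t$ with $tp_t<0$, and agree otherwise. For a small fixed $\theta$, the two laws of $(Y_t,W_t)_{t\le n}$ are therefore within $1/6$ in total variation for every $n$. The limits of $\tau/n$ differ by $\theta|\mu_\lambda|/2$, so the two-point argument gives the claim.

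*(c)* Let $g$ vanish on $(-\infty,1/4]$, equal $Lj/2$ on $[j-1/4,j+1/4]$ for integers $j\ge1$, and be linear in between. Put $h=-g$. Then $Y_t=\epsilon_{Y,t}$ for all $t$, exactly as under $h=g=0$, but $\tau_t=Lt/2$. ∎

## Appendix C. Proof of Theorem 3.3

Call a quantity *small* if it is $O_p(n^{-b})$ for some $b>0$.

*Step 1: linear representation.* For $t\in I_j$, let $(\kappa_t,\alpha_t)$ and $\gamma_t$ be the slopes of the linear functions in Assumption 3.1. They are bounded by $2L$. Put
$$y_t=\kappa_t+\alpha_t'\Delta\lambda_t+\gamma_t'\Delta\rho_t+\Delta\varepsilon_t.$$
Since $\max_t|f_t-t\mu_f|=O_p(\sqrt n)$, with probability tending to one the factors at $t-1$ and $t$ lie in the neighborhoods of that assumption for all $t$. On this event,
$$|\Delta Y_t-y_t|\le\ell_j(1+|\Delta\lambda_t|+|\Delta\rho_t|).\tag{C.1}$$

Let $(\bar\kappa,\bar\alpha,\bar\gamma)=n^{-1}\sum_t\omega_t(\kappa_t,\alpha_t,\gamma_t)$ and
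$$u_t=\omega_t\Delta Y_t-\bar\kappa-\bar\alpha'\Delta W_t-\bar\gamma'\Delta X_t.$$
Define $u_t^0$ in the same way, with $y_t$ in place of $\Delta Y_t$. Then $\sum_tE[(1,z_t')u_t^0]=0$, so by (C.1) the average $n^{-1}\sum_t(1,z_t')u_t$ is small. Consequently the fitted coefficients differ from $(\bar\kappa,\bar\alpha,\bar\gamma)$ by a small amount, and $\sum_t(\hat w_t-w_t)u_t=o_p(\sqrt n)$.

By construction, $\sum_t\hat w_t=0$, $\sum_t\hat w_t\Delta W_t=0$ and $\sum_t\hat w_t\Delta X_t=\sum_t\Delta X_t$. Also $\hat\tau=\sum_t\omega_t\hat w_t\Delta Y_t$ and $\tau=\tau_0+\sum_t\omega_t\Delta\tau_t$. Hence
$$\hat\tau-\tau=\sum_t\big(w_tu_t+\bar\gamma'\Delta X_t-\omega_t\Delta\tau_t\big)+o_p(\sqrt n).$$

Compose the nonlinear remainders of $h$ and $g$ with the projections onto their convex neighborhoods, and multiply by $\omega_t$. The resulting functions are globally $\ell_j$-Lipschitz. By (2) and (A.3), dropping the remainders costs $O_p(\sqrt n\bar L)=o_p(\sqrt n)$. Summation by parts gives $\sum_t\omega_t\gamma_t'\Delta\epsilon_{X,t}=O_p(N)$. Therefore
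$$\hat\tau-\tau=\sum_t\psi_t+o_p(\sqrt n),\qquad \psi_t=w_tu_t^0+(\bar\gamma-\omega_t\gamma_t)'\Delta X_t,$$
and $E\psi_t=0$ by (2).

*Step 2: normality.* We can write $\psi_t=b_t'\chi_t$, where $\chi_t$ is a centered stationary vector of products of at most two weakly dependent series. The $b_t$ are nonrandom and bounded, with variation $O(n^{-1/3})$ within each window and total variation $O(N)$.

The series $\tilde\chi_t=\sum_{m\ge1}E[\chi_{t+m}\mid\mathcal F_t]$ converges in $L^4$. Thus $\chi_t=d_t+\tilde\chi_{t-1}-\tilde\chi_t$, with stationary ergodic martingale differences $d_t\in L^4$, and $\sum_t\psi_t=\sum_tb_t'd_t+O_p(N)$.

Let $\sigma_n^2=n^{-1}\sum_tE(b_t'd_t)^2=O(1)$. The mean ergodic theorem, applied on each window, gives $n^{-1}\sum_t(b_t'd_t)^2-\sigma_n^2\to_p0$. The fourth moments give the Lindeberg condition. If $\liminf\sigma_n>0$, the martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2) yields $(\hat\tau-\tau)/(\sqrt n\sigma_n)\xrightarrow{d}N(0,1)$.

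*Step 3: the standard error.* By Chebyshev's inequality and a union bound, window averages of the products involved are within $O_p(n^{-1/6})$ of their means, simultaneously over $j$. With (C.1), this gives $|\hat\gamma_{I_j}-\gamma_t|\le O_p(1)(\ell_j+n^{-1/6})$, simultaneously over $j$ and $t\in I_j$. Together with Step 1, it shows that $n^{-1}\sum_t(\hat\psi_t-\psi_t)^2$ is small.

Let $m$ be the batch length, and view $\hat s$ as the Euclidean norm of the batch totals. Replacing $\hat\psi_t$ by $\psi_t$ changes it by at most $\{m\sum_t(\hat\psi_t-\psi_t)^2\}^{1/2}=o_p(\sqrt n)$. Replacing $\psi_t$ by $b_t'd_t$ changes each total by $O(1)$ in $L^2$, and hence the norm by $O_p(\sqrt{n/m})$. In the remaining sum of squares, the cross terms form a martingale with variance $O(nm)$.

Thus $\hat s^2/n-\sigma_n^2\to_p0$. In particular, $n/\hat s^2=O_p(1)$ implies $\liminf\sigma_n>0$, and both claims follow. ∎

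## Appendix D. Proof of Theorem 4.1

Let $A$ now be formed from $E[\Delta z_t\Delta D_t']$, which does not depend on $t$. For $t>l$, put $v_t=\Delta X_{t-l}'A\Delta z_t$. The conditions of Lemma A.3 hold with
$$\vartheta_m=C\{(1+m)^{-2}+(1+|m-l|)^{-2}\},$$
whose sum is bounded in $l$. By weak dependence, $Ev_t$, $E[v_t\Delta\lambda_t]$ and $E[v_t\Delta\varepsilon_t]$ are $O(l^{-2})$, and
$$E[(v_t-1)\Delta\rho_t]=\mu_{\rho,t-l}-\mu_{\rho,t}+O(l^{-2}).$$

Use (A.4) with $v_t$ in place of $w_t$, summing over $t>l$. Lemmas A.1 and A.3 bound the expected maximum by $C(\sqrt n+nl^{-2}+lV_n)=O(\sqrt n)$. The first $l$ periods contribute $O_p(l)$. Finally, $\Delta^2Z_t-\Delta z_t$ is nonrandom with absolute sum at most $V_n$, and $\tilde A-A=O_p(n^{-1/2}+V_n/n)$. Using the feasible weights therefore costs $O_p(\sqrt n+V_n)$. ∎

## Appendix E. Proof of Theorem 4.2

Let $\beta$ be a Brownian motion in $\mathbb R^K$ with nonsingular covariance $\Sigma=\operatorname{Var}(\eta_{\rho,t})$. For smooth $G$, define
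$$\mathcal E_G[a,b]=\Big(\frac1{b-a}\int_a^b\nabla G(\beta_u)\,du\Big)'(\beta_b-\beta_a)-\{G(\beta_b)-G(\beta_a)\}.$$
Let $\mathcal S_J(G)$ be the sum of $\mathcal E_G$ over all dyadic subintervals of $[0,1]$ of levels $0,\dots,J$.

**Lemma E.1.** *$E|\mathcal S_J(G)|\le C$ for all $J$ and all smooth $L$-Lipschitz $G$.*

*Proof.* First take $G(x)=e^{i\theta'x}$ with $\theta\ne0$. At level $j$, put $y=(2^{-j}\theta'\Sigma\theta)^{1/2}$. The sum at that level is $\sum_{k=1}^{2^j}P_kU_k$, where $P_k$ is the value of $G(\beta)$ at the left endpoint of the $k$th interval. Each $U_k$ is independent of the past and distributed as
$$U=iy\,b_1\int_0^1e^{iyb_s}ds-e^{iyb_1}+1,$$
with $b$ a standard scalar Brownian motion.

Since $E[P_k\bar P_{k'}]=e^{-|k-k'|y^2/2}$, the level sum has $L^2$ norm at most
$$C2^{j/2}\{\|U\|_2+|EU|\max(1,1/y)\}.$$
For $y\le1$, we have $U=y^2(b_1^2/2-b_1\int_0^1b_sds)+O_{L^2}(y^3)$, and the leading term has mean zero. For $y>1$, Itô's formula for $e^{iyb_s}$ gives $\|y\int_0^1e^{iyb_s}ds\|_4\le C$, so $\|U\|_2\le C$. The level sum therefore has norm at most $C|\theta|\min(y,1/y)$. Summing the two geometric series gives $\|\mathcal S_J(G)\|_2\le C|\theta|$.

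By Plancherel's identity, every compactly supported smooth $G$ satisfies
$$\int E\,\mathcal S_J(G(x+\cdot))^2\,dx\le C\int|\nabla G|^2 .$$
Let $\xi\sim N(0,\Sigma)$ be independent of $\beta$, and let $G$ be $L$-Lipschitz. For an integer $R\ge1$, multiply $G-G(0)$ by a smooth cutoff that equals one on the ball of radius $R$ and vanishes outside radius $2R$. The result is $CL$-Lipschitz. Since $\xi$ has a bounded density, $\mathcal S_J(G(\xi+\cdot))$ has second moment at most $CR^K$ on the event $\sup_{u\le1}|\xi+\beta_u|\in[R-1,R)$. These events have Gaussian tails in $R$, so Cauchy–Schwarz gives $E|\mathcal S_J(G(\xi+\cdot))|\le C$.

Finally, each dyadic interval either equals some $[0,2^{-i}]$ or lies in exactly one $[2^{-i},2^{1-i}]$. An interval of the first kind contributes at most $C2^{-i/2}$ in $L^1$, by the Lipschitz bound. Those inside $[2^{-i},2^{1-i}]$ together contribute at most $C2^{-i/2}$, by Brownian scaling and the preceding paragraph. Sum over $i$. ∎

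*Proof of (a).* For fixed $n$, the estimator and the target are continuous under uniform approximation of $g$, so we may take $g$ smooth. Let $\bar g$ be its mollification at radius $r=n^{3/8}$. Then $|g-\bar g|\le Lr$, and $\nabla\bar g$ is $C/r$-Lipschitz.

Write $B_t=\rho_t-c_{\rho,t}$. On each interval $I$, apply Lemma A.3 to the coordinates of $Az_t$, using (A.3) for $h$ and (A.2) for $g$. Then apply Lemma A.2 to $g-\bar g$ times each coordinate vector. This gives
$$E\Big|\frac1{|I|}\sum_{t\in I}\{Az_t\Delta Y_t-\nabla\bar g(B_t)\}\Big|\le Cr|I|^{-1/2}\le Cn^{-3/32}.$$
Using $\hat A\hat z_t$ instead adds a common $O_p(n^{-1/2})$ factor times a variable with bounded mean.

Partial sums of i.i.d. centered vectors with four moments can be coupled with a Brownian motion of the same covariance so that the error up to time $n$ is almost surely $O(n^{1/4})$ (Einmahl, 1989). Hence $B_t$, $\rho_t$ and $X_t$ are within $O_p(n^{1/4})$ of $\beta_u$, simultaneously over $t\le n$ and $|u-t|\le1$. Replacing the average of $\nabla\bar g(B_t)$ by its Brownian counterpart costs $O_p(n^{-1/8})$.

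There are $O(n^{1/16})$ intervals in all, and $\max_t|X_t|=O_p(\sqrt n)$. Also $\tau_n=\bar g(\beta_n)-\bar g(0)+O_p(r)$. Therefore
$$\check\tau_n-\tau_n=\frac1{J+1}\sum_{j=0}^J\sum_{i=1}^{2^j}\mathcal E_{\bar g}\big[(i-1)n2^{-j},\,in2^{-j}\big]+O_p(n^{15/32}).$$
By scaling and Lemma E.1, the double sum is $O_p(\sqrt n)$. ∎

*Proof of (b).* Now let $J=\lceil\log_4n\rceil$. For $0\le j\le J$ and $\nu\in2^j\mathbb Z^K$, define $\phi_{j,\nu}(x)=\prod_i(1-2^{-j}|x_i-\nu_i|)_+$. At each level these functions sum to one, and
$$\phi_{j+1,\nu'}=\sum_\nu\phi_{j+1,\nu'}(\nu)\,\phi_{j,\nu},\qquad\sum_\nu\phi_{j+1,\nu'}(\nu)=2^K.\tag{E.1}$$
With $R$ and the prior of Appendix B, take $h(t,\lambda)=\sum_{s\ge1}\zeta_sR(t-s+1)$ and $g=G-G(0)$, where
$$G=\frac1{2\sqrt K(J+1)}\sum_{j,\nu}2^j\zeta_{j,\nu}\phi_{j,\nu}.$$
Both functions are $L$-Lipschitz. We construct a shift of $G$ that nearly equals elapsed time along the observed path.

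Call $(j,\nu)$ *active* if $\phi_{j,\nu}(\rho_t)>0$ for some $0\le t\le n$. Let $T_{j,\nu}$ be the first such time, and $\Lambda_{j,\nu}$ the gap between the first and last such times. Set $\Theta_{J+1}=0$ and, recursively,
$$\Theta_j=\Theta_{j+1}+\sum_{\nu\text{ active}}a_{j,\nu}\phi_{j,\nu},\qquad a_{j,\nu}=T_{j,\nu}-\Theta_{j+1}(\nu).$$
Then $\Theta_j=\sum_\nu\Theta_j(\nu)\phi_{j,\nu}$, and $\Theta_j(\nu)=T_{j,\nu}$ at active nodes.

Suppose $j<J$, $(j,\nu)$ is active and $\phi_{j+1,\nu'}(\nu)>0$. By (E.1), $\phi_{j+1,\nu'}$ is positive on the path at time $T_{j,\nu}$. Hence $(j+1,\nu')$ is active and $|T_{j,\nu}-T_{j+1,\nu'}|\le\Lambda_{j+1,\nu'}$. Jensen's inequality and (E.1) give
$$\sum_\nu a_{j,\nu}^2\le2^K\sum_{\nu'\text{ active}}\Lambda_{j+1,\nu'}^2 .$$

Standard Brownian motion visits the unit ball after time $u$ with probability $E\min(1,|\beta_u|^{2-K})\le Cu^{1-K/2}$. For $K\ge7$, its last visit therefore has a finite second moment. Our walk is Brownian motion at integer times, so scaling and the strong Markov property give $E[\Lambda_{j,\nu}^2\mid\text{active}]\le C16^j$.

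Cut the path into pieces of $4^j$ steps. Each piece activates at most $C(1+2^{-j}\,\mathrm{diameter})^K$ nodes, so the expected number of active nodes at level $j$ is at most $Cn4^{-j}$. Thus $E\sum_\nu a_{j,\nu}^2\le Cn4^j$. This also holds for $j=J$, where $0\le a_{J,\nu}\le n$.

The value $\Theta_0(\rho_t)$ is an average of times $s\le t$ with $|\rho_s-\rho_t|\le2\sqrt K$. The last-visit bound, applied to the reversed walk, gives $E\{t-\Theta_0(\rho_t)\}^2\le C$. Also $\Theta_0(0)=0$.

Shift each active $\zeta_{j,\nu}$ by $2\sqrt K(J+1)2^{-j}a_{j,\nu}$, and each $\zeta_t$, $1\le t\le n$, by $-\Delta\Theta_0(\rho_t)$. This adds $\Theta_0$ to $g$ and leaves the data unchanged. The shift has squared norm $O_p(nJ^3)$, and it moves $\tau_n$ by $n-O_p(1)$. Lemma B.1 with $s_n=\sqrt{nJ^3}$ completes the proof. ∎
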